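# Nearly Exponential Job Sizes Can Cost a Server Farm Index Policy with Random Tie-Breaking an Unbounded Factor in Energy Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MPMP index policy of Fu, Wang, Wang and Zukerman assigns jobs to servers with several power modes. Its optimality guarantee assumes exponential job sizes, while simulations suggest that the distribution hardly matters. We show that, for processor-sharing servers and uniformly random tie-breaking, this assumption cannot even be weakened to closeness in Kolmogorov distance. For every $R$ and $\eta$ we construct a single-class, energy-efficiently unimodal farm and a phase-type distribution within $\eta$ of the exponential, both depending on $R$ and $\eta$. With exponential sizes, MPMP is asymptotically optimal. With the perturbed sizes, its stationary energy efficiency in the large-farm limit is smaller by a factor of at least $R$, although a simple priority rule remains nearly optimal. The limiting dynamics have an equilibrium that is insensitive to the distribution, but the stability of this equilibrium is not.

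**Index Terms.** Restless bandit; job assignment; insensitivity; join-the-shortest-queue; processor sharing.

## I. Introduction

Power is a major cost of running a data center, and the power drawn by a server depends on how many jobs it holds. Fu, Wang, Wang and Zukerman [1] study farms in which service rate and power are general increasing functions of this number. From Whittle's relaxation [2] they derive an index policy called *Multiple Power Modes with Priorities* (MPMP). For a single job class, [1, Corollary 3] asserts that MPMP is asymptotically optimal, with any tie-breaking rule, under two hypotheses. The servers must satisfy a shape condition, energy-efficient unimodality, and job sizes must be exponential. In the simulations of [1], other distributions change the energy efficiency by at most 3%.

There is a good reason to expect the second hypothesis to be merely technical. Under processor sharing, the large-farm dynamics have an equilibrium whose occupancies depend only on the mean job size. We show that the hypothesis is nevertheless essential. We prove two results, both for stationary performance as the number of servers tends to infinity.

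- **Join-the-shortest-queue (JSQ) can be arbitrarily sensitive at a fixed load below capacity.** Consider processor-sharing servers that hold at most three jobs, with total service rates $1$, $2$ and $2+\delta$, under JSQ with uniformly random tie-breaking. Given $R$ and $\eta$, we choose $\delta$, the load, and a unit-mean phase-type distribution within Kolmogorov distance $\eta$ of the exponential. This distribution multiplies the fraction of servers holding three jobs by at least $R$ (Proposition 2).

- **MPMP has no constant-factor guarantee near the exponential distribution.** With the same discipline and tie-breaking, we obtain a single-class unimodal farm where MPMP is asymptotically optimal for exponential sizes and loses a factor of at least $R$ for the perturbed sizes. Another priority rule, which sees only occupancies, attains at least a fraction $1-\eta$ of the optimum for both (Proposition 3).

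The examples are extreme. The service rates, load, power curve and distribution all depend on $R$ and $\eta$, and we do not estimate how many servers are needed to see the effect. We make no claim about lowest-label tie-breaking, the default in the simulations of [1].

Section II reviews earlier work, and Sections III and IV define the farm and the policies. Section V describes the limiting dynamics. Section VI constructs the distribution and analyzes the resulting oscillation. Section VII states the two main results, and Section VIII concludes. Proofs are in the appendices.

## II. Other Related Work

Weber and Weiss [3] proved asymptotic optimality of Whittle's policy under a global attractor condition. They also gave a restless bandit whose fluid dynamics have a limit cycle, on which the policy is slightly suboptimal. Our example fails for the same broad reason. It lies within the server farm model, is produced by a small change in the job-size distribution, and has an unbounded loss.

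Fu and Moran [4] studied processor-sharing farms with two power modes and observed near-insensitivity numerically. For JSQ with constant-rate processor-sharing servers, near-insensitivity was reported by Gupta, Harchol-Balter, Sigman and Whitt [5], and discussed in a many-server regime by Gupta and Walton [6]. Large-system insensitivity has been studied for power-of-$d$ routing [7] and for zero-waiting policies [8].

The models closest to ours are those of Horváth, Scully and Van Houdt [9] and Horváth and Mészáros [10], where the total service rate depends on the occupancy. The examples of multiple equilibria in [9] violate the natural monotonicity conditions stated in [10]: the total rate should not decrease with the occupancy, and the rate per job should not increase. Our servers satisfy both. Oscillation or instability in other large queueing systems was found by Rybko, Shlosman and Vladimirov [11], Stolyar and Yudovina [12], and Perry and Whitt [13].

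We borrow several standard ideas. The equilibrium has the product form of a symmetric queue [14]. The coordinates in Section V are the zero dynamics of control theory [15]. The comparison of entry and exit probabilities in Appendix E follows Freidlin and Wentzell [16].

## III. Model

We use the model of [1] with one job class and scaling parameter $h$. Fix $\delta,q,\eta\in(0,1)$. Jobs arrive as a Poisson process of rate $\lambda h$, where
$$\lambda=2+\delta q .$$
Their sizes are independent, with a unit-mean distribution $G$.

Cluster 1 has $h$ components of capacity three, with the following service rates and power consumption.

| Jobs $n$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\mu(n)$ | $0$ | $1$ | $2$ | $2+\delta$ |
| $\varepsilon(n)$ | $0$ | $q/4$ | $q$ | $1+q$ |

The division of service among jobs is immaterial for exponential sizes. We use processor sharing, as in [4], so each of $n$ jobs is served at rate $\mu(n)/n$. A component thus behaves like a two-core server that gains a little throughput from a third job.

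Cluster 2 has $\lceil 3/\eta\rceil h$ components of capacity one and service rate $1$. Each consumes power $(1+\eta)/\delta$ when busy and none when idle. A job is blocked only when both clusters are full.

In cluster 1, the marginal energies
$$s_n=\frac{\varepsilon(n+1)-\varepsilon(n)}{\mu(n+1)-\mu(n)}$$
are $s_0=q/4$, $s_1=3q/4$ and $s_2=1/\delta$. For strictly increasing $\mu$, energy-efficient unimodality [1, Definition 1] says that $s_n\mu(n)-\varepsilon(n)$ is nondecreasing in $n$. Here these values are $0$, $q/2$ and $2/\delta-q$, so the condition holds. It is vacuous for cluster 2.

## IV. Optimization Problem

Let $\mathfrak L$ and $\mathfrak E$ be the long-run average total service rate and power, each divided by $h$. The objective is to maximize the energy efficiency $\mathfrak L/\mathfrak E$.

MPMP sends each job to a non-full component of highest index. We recall the indices from [1, Proposition 3], divided by the arrival rate. They involve a parameter $e$, and our results hold for every fixed $e>0$. For a component with rates $\mu$ and power $\varepsilon$, put
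$$\Lambda_\upsilon(n)=(1-\upsilon)\mu(n)-e\,\varepsilon(n).$$
The index of state $n$ is a solution $\upsilon$ of
$$\max_{n'>n}\Lambda_\upsilon(n')=\max_{k\ge1}\ \mathbb E\,\Lambda_\upsilon(N_k). \tag{1}$$
Here $n'$ and $k$ range up to the capacity. The variable $N_k$ has the stationary law of the birth-and-death process on $\{0,\dots,k\}$ with birth rate $\lambda h$ and death rates $\mu(\cdot)$.

**Ties are broken uniformly at random throughout.** Appendix G shows that, for large $h$, MPMP applies JSQ in cluster 1 and uses cluster 2 only when cluster 1 is full. We therefore begin with JSQ in cluster 1 alone.

## V. Fluid Paths and Linearization

### A. Fluid paths

Let $G$ be phase-type, with initial distribution $\alpha$, subgenerator $\mathbf T$, and all phases reachable. Then $\pi=\alpha(-\mathbf T)^{-1}$ is a positive probability vector.

The state is $x=(x_0,x_1,x_2,x_3)$. The measure $x_n$ gives mass $1/h$ to the multiset of phases at each component holding $n$ jobs, and $|x_n|$ is its total mass. This is a finite Markov chain. The empty state is reachable from every state, so its stationary law is unique. Put
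$$v=|x_3|,\qquad y=2|x_0|+|x_1| .$$
Thus $y$ is the number of idle cores per component. We call the admission of a third job a *promotion*.

Let $\mathcal T_n$ be the subgenerator for the phases of $n$ jobs sharing a component, killed at the first completion. Let $\mathcal R_n$ be the rate matrix that sends such a component to the phases of its surviving jobs. Write $\circ\,\alpha$ for the addition of an independent new job.

A *fluid path* is a Lipschitz path of probability vectors satisfying, almost everywhere,
$$\dot x_n=x_n\mathcal T_n+x_{n+1}\mathcal R_{n+1}+J_{n-1}\circ\alpha-J_n , \tag{2}$$
where undefined terms are zero. The nonnegative measures $J_0,J_1,J_2$ must satisfy three rules:

- $\sum_n|J_n|\le\lambda$, with equality when $v<1$;
- $J_n=0$ when $x_k\ne0$ for some $k<n$;
- $J_n$ is proportional to $x_n$ when $x_n\ne0$.

Write $A=|J_2|$ for the promotion rate, and $D$ for the completion rate at components holding at most two jobs.

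**Lemma 1.** *Fix $\delta$, $q$ and $G$.*

*(a) The fluid paths on $[0,t]$ that start in a compact set $\mathcal C$ form a compact set. For every $\epsilon>0$ there are a neighborhood of $\mathcal C$ and $c>0$ with the following property. For large $h$, the chain started in this neighborhood stays within $\epsilon$ of one of these paths with probability at least $1-e^{-ch}$.*

*(b) The stationary versions of the chain are tight as $h\to\infty$. Every limit is a stationary process whose paths are fluid paths.*

The proof is in Appendix A.

Write $\pi^n$ for the law of $n$ independent phases drawn from $\pi$. Since $\pi\mathbf T=-\alpha$,
$$\pi^n\mathcal T_n=-\mu(n)\,\pi^{n-1}\circ\alpha,\qquad \pi^n\mathcal R_n=\mu(n)\,\pi^{n-1}. \tag{3}$$
Hence
$$x^*=\bigl(0,\,0,\,(1-q)\pi^2,\,q\pi^3\bigr)$$
is a constant fluid path, with promotion rate $\rho:=q\mu(3)$. It has $v=q$ and $y=0$ for every $G$.

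### B. Linearization

Jobs on components holding at most two jobs run independently at unit speed. Let $\mathbf z$ be the row vector consisting of the mass of these jobs in each phase, followed by $x_3$. Without arrivals, $\dot{\mathbf z}=\mathbf zU$ for a matrix $U$. All jobs eventually leave, so the eigenvalues of $U$ have negative real part.

Let the column vector $\nu$ equal $1$ on single-job coordinates and $2$ on three-job coordinates. Then $y=2-\mathbf z\nu$ and $D=-\mathbf zU\nu$. Define
$$b=(-2\pi-\alpha,\ \pi^2\circ\alpha),\qquad F=U+U\nu b ,$$
and note that $b\nu=-1$. We use the scaled variables
$$Y=\frac y\rho,\qquad \zeta=\frac{\mathbf z-\mathbf z^*-yb}{\rho}\in\nu^\perp,\qquad u=\frac{\lambda-D}{\rho}=1+(\zeta+Yb)U\nu .$$

These variables omit the correlation between two jobs on one component. To control it, put
$$\tilde x=x_2+x_1\circ\alpha+x_0\circ\alpha\circ\alpha,\qquad H=\rho^{-1}\bigl\|\tilde x-|\tilde x|\pi^2\bigr\| ,$$
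with a norm chosen in Appendix B. Then $\|x-x^*\|$ is comparable to $\rho(\|\zeta\|+Y+H)$.

Finally, let $X_0,X_1,X_2$ be independent with density $1-G$, and let $X_*$ be their minimum. Define
$$K(s)=\mathbb E e^{-sX_0}-\frac1{\mu(3)}\,\mathbb E\sum_{j:\,X_j>X_*}\exp\Bigl\{-s\Bigl(X_j-X_*+\frac{3X_*}{\mu(3)}\Bigr)\Bigr\}. \tag{4}$$
This definition also makes sense when $G$ is not phase-type, and when $\delta=0$. Note that $K(0)=\delta/\mu(3)$.

**Lemma 2.** *The matrix $F$ maps row vectors into $\nu^\perp$. Its characteristic polynomial on $\nu^\perp$ is $\det(sI-U)K(s)$, and*
$$1/K(s)=s+bU\nu+bF(sI-F)^{-1}U\nu . \tag{5}$$
*Along a fluid path, at almost every time with $|x_2|\ge1/2$,*
$$\dot\zeta=(\zeta+Yb)F+O\bigl(A(H+Y)\bigr), \tag{6}$$
$$\dot Y=A/\rho-u,\qquad AY=0,\qquad 0\le A\le\rho|u|, \tag{7}$$
$$\dot H\le-cH+C\bigl(\|\zeta\|+Y+AH\bigr). \tag{8}$$
*Without the restriction on $x_2$, we have $\dot H\le-cH+C(v+y+A)/\rho$. For fixed $\mathbf T$, the constants are uniform in $\delta$, in $q$, and over compact sets of $\alpha$ for which all phases are reachable.*

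The proof is in Appendix B.

## VI. A Destabilizing Job-Size Distribution

### A. Zeros of $K$

For exponential sizes and $\delta=0$, we have $K(s)=s/((1+s)(2+s))$. Rounding the sizes to a fine lattice creates further zeros at high frequencies, some of them in the right half-plane.

**Proposition 1.** *For every $\eta>0$ there are unit-mean phase-type distributions $G_p$, $p\in[p_1,p_2]$, with*
$$\sup_{t\ge0}\,|G_p(t)-(1-e^{-t})|\le\eta ,$$
*such that the following hold at $\delta=0$.*

1. *$K(0)=0$ and $K'(0)>0$.*
2. *$K$ has exactly one zero $w(p)$ in a fixed closed disc in the upper half-plane. This zero is simple and interior to the disc, and $\operatorname{Re}K'(w(p))>0$.*
3. *$\operatorname{Re}w(p_1)>0>\operatorname{Re}w(p_2)$.*
4. *Every zero other than $0$, $w(p)$ and $\overline{w(p)}$ has negative real part.*

*The distributions share one matrix $\mathbf T$, all phases are reachable, and $\alpha$ is affine in $p$.*

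The proof is in Appendix C.

### B. Choice of parameters

Fix this family and a number $M\ge8$. For small $\delta>0$, the simple zeros at $0$ and $w$ persist and depend continuously on $p$. The first remains real. Since $K(0)>0$ and $K'>0$ nearby, it equals $-\gamma$ with $\gamma>0$, and $\gamma\to0$ uniformly in $p$ as $\delta\to0$. Put
$$\beta=\frac{2}{K'(w)},\qquad \kappa=\frac1{K'(-\gamma)}>0,\qquad \vartheta=\frac{\operatorname{Re}\beta}{\kappa}>0,\qquad \omega=\operatorname{Im}w .$$
By the intermediate value theorem we can choose $p$, and then $q$, so that
$$\operatorname{Re}w=(1-1/M)\,\vartheta\gamma,\qquad \rho=\gamma^6 . \tag{9}$$
From now on, $\delta\to0$ along a sequence on which $p$ converges. Constants $C,c>0$ may depend on the family and on $M$, but not on $\delta$.

On $\nu^\perp$, the limit of $F$ has three simple eigenvalues on the imaginary axis. Its other eigenvalues have negative real part. The spectral projections $\Pi_w,\Pi_{\bar w},\Pi_{-\gamma}$ therefore converge. Define
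$$Z=2\zeta\Pi_wU\nu,\qquad r=|Z|,\qquad a=1+\zeta\Pi_{-\gamma}U\nu .$$
Let $\xi$ be the component of $\zeta$ along the remaining eigenvalues, with the norm $\|\xi\|^2=\int_0^\infty\|\xi e^{Ft}\|_2^2\,dt$.

Taking residues in (5) gives $2bF\Pi_wU\nu=\beta$ and $bF\Pi_{-\gamma}U\nu=\kappa$. Both have nonzero limits, so $\|\zeta\|$ is comparable to $r+|a-1|+\|\xi\|$. With $\mathcal E=A(H+Y)$, Lemma 2 yields
$$
\begin{aligned}
\dot Z&=wZ+\beta Y+O(\mathcal E),&\qquad \dot a&=\gamma(1-a)+\kappa Y+O(\mathcal E),\\
\tfrac{d}{dt}\|\xi\|&\le-c\|\xi\|+C(Y+\mathcal E),& u&=a+\operatorname{Re}Z+O(\|\xi\|+Y).
\end{aligned}\tag{10}
$$

These equations display the mechanism. In units of $\rho$, the promotion rate oscillates with mean $a$ and amplitude $r$. The amplitude grows until the troughs reach zero, at which point cores become briefly idle. The lost capacity raises $a$, which leaves room for further growth. The choice (9) makes this process stop near $a=M$, whereas $x^*$ has $a=1$.

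### C. Growth and persistence of the oscillation

For $\chi>0$, define the compact set of states
$$\mathcal A=\bigl\{1-\chi\le a\le2M,\quad r-a\le\chi,\quad \|\xi\|+Y\le\chi^{5/4},\quad H\le\gamma^{-3}\bigr\}.$$

**Lemma 3.** *There are $T\ge1$ and $\chi\in(0,1/4)$ such that, for all small $\delta$, every fluid path starting in $\mathcal A$ has the following properties on $[0,T/\gamma]$.*

*(a) It satisfies $\|\zeta\|+Y\le C$ and $H\le\gamma^{-3}$, and it ends in the interior of $\mathcal A$.*

*(b) If $r(0)\ge1/4$, then $r(T/\gamma)>7M/8$.*

*(c) If $r(0)\ge7M/8$, then $a>3M/4$ throughout.*

*(d) If $r(T/\gamma)<1/4$, then $u>1/4$ throughout.*

The proof is in Appendix D. A fluid path may remain at $x^*$ forever. The next lemma shows that the stochastic system spends almost no time there.

**Lemma 4.** *For every sufficiently small fixed $\delta$, the stationary probability of $\mathcal N=\mathcal A\cap\{a\le3M/4\}$ tends to zero as $h\to\infty$.*

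The proof is in Appendix E.

## VII. Sensitivity and Loss of Asymptotic Optimality

Let $v^h(G)$ be the stationary expected fraction of components of cluster 1 that hold three jobs. As before, the discipline is processor sharing and the policy is JSQ with uniformly random tie-breaking.

**Proposition 2.** *For every $R\ge1$ and $\eta\in(0,1)$ there are $\delta,q\in(0,\eta)$ and a unit-mean phase-type distribution $G$ with $\sup_{t\ge0}|G(t)-(1-e^{-t})|\le\eta$ such that*
$$\lim_{h\to\infty}v^h(\mathrm{Exp})=q,\qquad \liminf_{h\to\infty}v^h(G)\ge Rq .$$

The proof is in Appendix F. It does not require a classification of all attractors. We show that every stationary regime with few promotions must give positive probability to $\mathcal N$, which Lemma 4 excludes.

For comparison, let $\psi$ be the following policy. It applies JSQ in cluster 1 while some component there holds fewer than two jobs. Otherwise it uses cluster 2, and it promotes only when cluster 2 is full.

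**Proposition 3.** *For every $R\ge1$ and $\eta\in(0,1)$ there are $\delta,q\in(0,\eta)$ and a unit-mean phase-type $G$ within Kolmogorov distance $\eta$ of the exponential for which the farm of Section III has the following properties. Put $e_\infty=\lambda/(2q)$, and let MPMP break ties uniformly at random.*

1. *For either distribution and every $h$, no policy has energy efficiency above $e_\infty$.*
2. *With exponential sizes, the efficiency of MPMP tends to $e_\infty$.*
3. *With sizes from $G$, the limit superior of the efficiency of MPMP is at most $e_\infty/R$.*
4. *With either distribution, the efficiency of $\psi$ tends to $e_\infty/(1+\eta/2)$.*

The proof is in Appendix G.

## VIII. Conclusions

The single-class optimality result of [1] cannot be extended, for arbitrary tie-breaking, to any Kolmogorov neighborhood of the exponential distribution that is common to all unimodal farms. Under processor sharing, not even a constant-factor guarantee holds on such a neighborhood. The loss is caused by the policy, since exchanging the priorities of two states restores near-optimality in our examples. Whether a similar failure occurs under lowest-label tie-breaking, or for job sizes with decreasing hazard rate, is not decided here.

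## Appendix A: Proof of Lemma 1

The chain equals its initial state, plus the integral of a drift of the form (2), plus a martingale. Its measures $J_n$ obey the three rules and are bounded.

Consider a sequence of sample paths whose martingale parts tend uniformly to zero. By the Arzelà–Ascoli theorem and weak-* compactness, along a subsequence the paths converge uniformly and the $J_n$ converge weakly. Equation (2) passes to the limit. So do the three rules, because the conditions $v<1$ and $x_k\ne0$ are open. The same argument shows that the fluid paths from $\mathcal C$ form a compact set.

It follows by contradiction that there is $\epsilon'>0$ with the following property. If the chain starts within $\epsilon'$ of $\mathcal C$ and its martingale stays below $\epsilon'$, then it stays within $\epsilon$ of a fluid path from $\mathcal C$. The martingale has jumps $O(1/h)$ and predictable quadratic variation $O(1/h)$ on $[0,t]$. The exponential martingale inequality bounds the probability that it exceeds $\epsilon'$ by $e^{-ch}$. This proves (a).

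Part (b) follows from the same decomposition and compactness of the state space. ∎

## Appendix B: Proof of Lemma 2

By (3), $b=(\pi,-\pi^3/\mu(3))\,U$. Therefore
$$-b(sI-U)^{-1}\nu=\bigl(\pi,-\pi^3/\mu(3)\bigr)(sI-U)^{-1}(-U\nu).$$
The right side is the Laplace transform of $D$ without arrivals, from the signed initial state $(\pi,-\pi^3/\mu(3))$. A job with phase law $\pi$ has remaining size with density $1-G$. Three such jobs run at speed $\mu(3)/3$ until the smallest finishes, and the survivors then run at unit speed. Hence this transform is $K(s)$.

Since $b\nu=-1$, we have $F\nu=0$ and $b(sI-U)^{-1}U\nu=1-sK(s)$. The rank-one determinant and inverse formulas give
$$\det(sI-F)=s\det(sI-U)K(s),\qquad b(sI-F)^{-1}U\nu=\frac1{sK(s)}-1 .$$
The factor $s$ belongs to the quotient by $\nu^\perp$, which proves the claim about the characteristic polynomial. The second identity is equivalent to (5).

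Suppose $|x_2|\ge1/2$. Then $J_2=Ax_2/|x_2|$, and idle cores are filled at rate $\lambda-A$. A promotion removes two single jobs and creates a triple. Since $x_2/|x_2|=\pi^2+O(\rho(H+Y))$,
$$\dot{\mathbf z}=(\mathbf z-\mathbf z^*)U+(A-\rho)b+O\bigl(\rho A(H+Y)\bigr).$$
We also have the exact equation
$$\dot y=D-\lambda+A=-(\mathbf z-\mathbf z^*)U\nu+A-\rho .$$
These give (6) and the first part of (7). The second routing rule gives $AY=0$. Almost everywhere on $\{Y=0\}$ we have $\dot Y=0$, and so $A=\rho u$ there.

Let $Q$ be the generator of two independent phase processes, each restarted from $\alpha$ on completion. It is irreducible, with stationary law $\pi^2$. Filling an idle core does not change $\tilde x$, so
$$\dot{\tilde x}=\tilde xQ+x_3\mathcal R_3-J_2+O(y).$$
On vectors of total mass zero, use the norm $\|f\|^2=\int_0^\infty\|fe^{Qt}\|_2^2\,dt$. In this norm, $Q$ contracts at a positive rate. This gives the unrestricted bound on $\dot H$.

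For (8), observe that $q\pi^3\mathcal R_3$ and $A\pi^2$ are multiples of $\pi^2$, so they do not affect $\tilde x-|\tilde x|\pi^2$. Moreover, $\|x_3-q\pi^3\|\le C\rho(\|\zeta\|+Y)$ and $\|J_2-A\pi^2\|\le C\rho A(H+Y)$. ∎

## Appendix C: Proof of Proposition 1

**Step 1: A formula for $K$.** Let $S_0,S_1,S_2$ be independent job sizes, $S_*$ their minimum, and $g(s)=\mathbb Ee^{-sS_0}$. In (4) there are six ways to choose the smallest job and one survivor. Conditioning on the smallest remaining size gives, at $\delta=0$,
$$sK(s)=1-g(s)-3\,\mathbb E\int_0^{S_*}(S_2-t)\bigl(e^{-3st/2}-e^{-s(S_1+t/2)}\bigr)dt .$$
Integration by parts yields
$$sK(s)=1-g(s)+\frac{f_1(s)}s+\frac{f_2(s)}{s^2}, \tag{11}$$
where
$$
\begin{aligned}
f_1(s)&=6g(s)-2+\mathbb E\Bigl[(S_2-S_*)\bigl(2e^{-3sS_*/2}-6e^{-s(S_1+S_*/2)}\bigr)\Bigr],\\
f_2(s)&=\tfrac43-12g(s)-\mathbb E\Bigl[\tfrac43e^{-3sS_*/2}-12e^{-s(S_1+S_*/2)}\Bigr].
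\end{aligned}\tag{12}
$$
All distributions below have uniformly bounded $\mathbb Ee^{S_0/2}$. Thus $g,f_1,f_2$ and $K$ are analytic and uniformly bounded on $\operatorname{Re}s>-1/4$. They converge locally uniformly there whenever the distributions converge weakly.

**Step 2: A lattice mixture.** For a large integer $k$, put $d=k^{-3}$ and $\omega_0=4\pi/d$. (In this appendix $\pi$ is the usual constant.) Define the *lattice law* as the law of
$$S=1/k+dN,$$
where $N$ is geometric on $\{1,2,\dots\}$ with mean $k^3-k^2$. It has unit mean and is supported on multiples of $d$. Its transform is
$$g_0(z)=\frac{\theta e^{-z/k}}{e^{dz}-1+\theta},\qquad \theta=\frac1{k^3-k^2},$$
which has period $\mathrm i\omega_0/2$.

Mix this law with the unit exponential, giving the latter weight
$$p\in[p_1,p_2]=[\omega_0^{-2},\,2\omega_0^{-2}].$$
As $k\to\infty$, the mixture converges to the exponential law, uniformly in $p$. Hence $K(s)\to s/((1+s)(2+s))$. Fix $C_1$. By Hurwitz's theorem, for large $k$ the only zero with $|s|\le C_1$ and $\operatorname{Re}s\ge0$ is the simple zero at $0$. Also $K'(0)\to1/2$.

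Now consider a zero with $|s|>C_1$ and $\operatorname{Re}s\ge0$. Write $s=\mathrm ij\omega_0/2+z$ with $j\in\mathbb Z$ and $|\operatorname{Im}z|\le\pi/d$. By (11),
$$|1-g_0(z)|\le C(|s|^{-1}+p).$$
On this half-strip, $|1-g_0(z)|\ge c\min(1,|z|)$. For large $|z|$ this follows from $|e^{dz}-1|\ge 2d|z|/\pi$. For bounded $z$ it follows from $(1-g_0(z))/z\to1/(1+z)$. Taking $C_1$ and then $k$ large, we conclude that $j\ne0$ and $z=O(\omega_0^{-1})$. By symmetry it suffices to treat $j\ge1$.

**Step 3: The high-frequency zeros.** Put $\epsilon_j=2/(\mathrm ij\omega_0)$. Let $f_{1,j}(z)$ and $f_{2,j}(z)$ be the functions (12) for the lattice law, evaluated at $s=\mathrm ij\omega_0/2+z$. Uniformly in $j\ge1$ and $|z|\le1/8$,
$$sK(s)=1-g_0(z)+p+\epsilon_jf_{1,j}(z)+\epsilon_j^2f_{2,j}(z)+O\bigl(\omega_0^{-2}|z|+\omega_0^{-3}\bigr). \tag{13}$$

The shift by $\mathrm ij\omega_0/2$ merely inserts the sign $(-1)^{jS_*/d}$ into the two expectations in (12). So these functions are real on the real axis and depend only on the parity of $j$.

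For even $j$,
$$f_{1,j}(0)=4\mathbb ES_*\to\tfrac43,\qquad f_{1,j}'(0)=-6\mathbb E[S_1S_*]\to-\tfrac83,\qquad f_{2,j}(0)=0 .$$
For odd $j$, both signed expectations tend to zero, uniformly on the disc. Indeed, $S_*$ is independent of the overshoots $(S_i-S_*)_i$, and $S_*/d-k^2$ is geometric with diverging mean. The three corresponding limits are therefore $4$, $-6$ and $-32/3$.

By Rouché's theorem, (13) has exactly one zero $z_j$ in the disc. It is simple, and $z_j=O(\omega_0^{-1})$. Expanding $1-g_0(z)=z-\tfrac12\mathbb E[S^2]z^2+O(|z|^3)$ gives
$$z_j=-\epsilon_jf_{1,j}(0)-p+\epsilon_j^2c_j+O(\omega_0^{-3}),$$
where
$$c_j=\tfrac12\mathbb E[S^2]f_{1,j}(0)^2+f_{1,j}(0)f_{1,j}'(0)-f_{2,j}(0).$$
As $k\to\infty$, $c_j$ tends to $-16/9$ for even $j$ and to $8/3$ for odd $j$. Since $\epsilon_j$ is imaginary, uniformly in $j$ and $p$,
$$
\omega_0^2\operatorname{Re}z_j=-p\omega_0^2+o(1)+
\begin{cases}
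\ \ 64/(9j^2),& j\text{ even},\\
-32/(3j^2),& j\text{ odd}.
\end{cases}
$$
This is negative for all $j\ne2$. For $j=2$ it is $16/9-p\omega_0^2+o(1)$, which is positive at $p_1$ and negative at $p_2$. Set $w=\mathrm i\omega_0+z_2$.

**Step 4: The derivative at $w$.** Differentiate (13), using Cauchy's estimate for the remainder. This gives
$$wK'(w)=1-2\Theta\epsilon_2+O(\omega_0^{-2}),\qquad \Theta=3\mathbb E[S_1S_*]-2\,\mathbb ES_*\,\mathbb ES^2 ,$$
with moments taken under the lattice law. Since $1/w=\epsilon_2+O(\omega_0^{-3})$,
$$\operatorname{Re}K'(w)=2\Theta\,\omega_0^{-2}+O(\omega_0^{-3}).$$

A geometric variable is a rounded exponential. So $S$ can be coupled, within $O(d)$ in $L^2$, with $1/k+(1-1/k)E$, where $E$ is unit exponential. For this shifted exponential,
$$\mathbb ES_*=\frac{1+2/k}3,\qquad \mathbb ES^2=1+(1-1/k)^2,\qquad \mathbb E[S_1S_*]=\mathbb ES_*+\frac{(1-1/k)^2}9 .$$
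Hence $\Theta=7/(3k^2)+O(k^{-3})$. As $\omega_0^{-1}=O(k^{-3})$, we obtain $\operatorname{Re}K'(w)>0$ for large $k$.

**Step 5: Phase-type approximation.** Fix such a $k$, large enough that the mixtures are within $\eta/2$ of the exponential law. Regard a lattice job as $S/d$ consecutive pieces of size $d$. Replace each piece by an independent Erlang variable with $m\ge2$ stages and mean $d$. The resulting mixtures $G_p$ are phase-type with unit mean. They share one matrix $\mathbf T$, and $\alpha$ is affine in $p$.

For $\operatorname{Re}s\ge0$, the exponential part ensures that
$$|1-g(s)|\ge p\bigl(1-|1+s|^{-1}\bigr).$$
By (11), all zeros in the closed right half-plane lie in a bounded set independent of $m$ and $p$. As $m\to\infty$, $K$ converges to the function of Steps 2–4, locally uniformly in $s$ and uniformly in $p$. Hurwitz's theorem now gives properties 1–4 for large $m$. The Kolmogorov bound follows from weak convergence and uniform continuity of the exponential distribution function. ∎

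## Appendix D: Proof of Lemma 3

**Step 1: A planar system.** On the time scale $\sigma=\gamma t$, we will compare $(r,a)$ with the solution of
$$d\bar r=\vartheta(1-1/M)\bar r\,d\sigma-\vartheta\,d\bar L,\qquad d\bar a=(1-\bar a)\,d\sigma+d\bar L . \tag{14}$$
Here $\bar r\le\bar a$, and $\bar L$ is nondecreasing and increases only when $\bar r=\bar a$.

Take initial values with $0\le\bar r\le\bar a$ and $1\le\bar a\le2M$. Until the diagonal is reached, $\bar r$ grows exponentially (or stays at zero) and $\bar a-1$ decays exponentially. Afterwards the solution stays on the diagonal, where
$$(1+\vartheta)\,\bar a'=\vartheta(1-\bar a/M).$$
The number $\vartheta$ has a positive limit. We can therefore fix $T\ge1$, independent of small $\delta$, such that:

- $\bar a(T)<3M/2$ for all these initial values;
- $\bar r(T)>15M/16$ whenever $\bar r(0)\ge1/5$.

In addition, $1\le\bar a\le2M$ and $\bar a\ge\bar r\ge\min(\bar r(0),M)$ at all times. If $\bar r(T)\le1/3$, the diagonal has not been reached, so $\bar r\le1/3$ on $[0,T]$.

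Below, constants may depend on $T$ but not on $\chi$. We take $\chi$ small, and then $\delta$ small in terms of $\chi$.

**Step 2: Idle cores occur only near troughs.** Let $\tau$ be the first time at which one of the following occurs:
$$t=T/\gamma,\qquad a\notin(1/2,3M),\qquad r-a=2\chi,\qquad \|\xi\|+Y=\chi .$$
Before $\tau$, (7) gives $A\le C\rho$, and (8) gives $\dot H\le-cH+C$. Hence $H\le\gamma^{-3}$, the condition $|x_2|\ge1/2$ persists, and $\mathcal E=O(\gamma^3)$.

Let $t_0$ be the period of $e^{\mathrm i\omega t}$. Fix $t<\tau$ and put $\phi(t')=\arg Z(t)+\omega(t'-t)$. For $t'\in[0,\tau]$ with $|t'-t|\le t_0$, (10) gives
$$u(t')=a(t)+r(t)\cos\phi(t')+O(\chi)\ \ge\ \tfrac14\bigl(1+\cos\phi(t')\bigr)-C\chi . \tag{15}$$
So the negative part of $u$ has integral at most $C\chi^{3/2}$ over any period. Moreover, the integral of $u$ over a full period exceeds $\chi$. Since $\dot Y=-u$ while $Y>0$, the variable $Y$ vanishes somewhere in each period. It follows that
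$$Y(t)\le Y(0)\mathbf 1_{\{t<t_0\}}+C\chi^{3/2},\qquad \|\xi(t)\|\le C\chi^{5/4}e^{-ct}+C\chi^{3/2}. \tag{16}$$
In particular, $\|\xi\|+Y$ does not reach $\chi$.

Suppose $t\ge t_0$ and $Y(t)>0$. The integral of $u$ from the last zero of $Y$ to $t$ is negative. By (15), $a(t)-r(t)\le C\chi$, and the mean of $1+\cos\phi$ over this interval is at most $C\chi$. On an interval no longer than a period, the maximum of $1+\cos\phi$ is at most a constant times its mean. Therefore
$$t\ge t_0,\ \ Y(t)>0\quad\Longrightarrow\quad a-r\le C\chi\ \text{ and }\ Z/r=-1+O(\sqrt\chi). \tag{17}$$
For $t\ge t_0$ we obtain
$$\dot r=\vartheta(1-1/M)\gamma r-\bigl(\vartheta+O(\sqrt\chi)\bigr)\kappa Y+O(\gamma^3). \tag{18}$$

**Step 3: Control of $r-a$.** By (10) and (16), $r-a$ changes by at most $C\chi^{5/4}$ in one period. The error in the first part of (15) also improves to $O(\chi^{5/4})$. For $t\ge t_0$, (10) and (18) give
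$$\dot r-\dot a\le C\gamma-\kappa Y .$$

Suppose $r-a\ge\chi/2$ at the start of a period contained in $[t_0,\tau]$. Then $u\le-\chi/4$ on a subinterval of length $c\sqrt\chi$. Since $\dot Y\ge-u$, the integral of $Y$ over the period is at least $c\chi^2$. For small $\delta$, the difference $r-a$ thus falls by at least a constant times $\chi^2$ during the period.

Consequently, $r-a$ never reaches $2\chi$. After a number of periods bounded in terms of $\chi$, it stays below $\chi/2+C\chi^{5/4}<\chi$.

**Step 4: Comparison.** Write $r$ and $a$ as functions of $\sigma\le\gamma\tau$, and put $L(\sigma)=\kappa\int_0^{\sigma/\gamma}Y\,dt$. By (10),
$$a(\sigma)=a(0)+\int_0^\sigma(1-a)+L(\sigma)+O(\gamma^2),$$
so $L\le C$. By (16) and (18),
$$r(\sigma)=r(0)+\vartheta(1-1/M)\int_0^\sigma r-\vartheta L(\sigma)+O(\sqrt\chi).$$
Hence $a-r=W+(1+\vartheta)L+O(\sqrt\chi)$, where
$$W(\sigma)=a(0)-r(0)+\int_0^\sigma\bigl(1-a-\vartheta(1-1/M)r\bigr).$$

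We know that $a-r\ge-2\chi$. The first period contributes $O(\chi^{5/4})$ to $L$, and by (17), $L$ later increases only when $a-r\le C\chi$. Therefore
$$(1+\vartheta)L(\sigma)=\sup_{\sigma'\le\sigma}\max\{-W(\sigma'),0\}+O(\sqrt\chi).$$
This is Skorokhod's reflection formula, which (14) satisfies without the error term. Start (14) at an admissible point within $C\chi$ of $(r(0),a(0))$. Gronwall's inequality gives
$$|r-\bar r|+|a-\bar a|\le C\sqrt\chi .$$
Thus $a$ stays in $(1/2,3M)$, and $\tau=T/\gamma$.

Parts (b)–(d) now follow from Step 1 and the formula for $u$ in (10). At time $T/\gamma$, Step 1 gives $a<2M$, Step 3 gives $r-a<\chi$, and (16) gives $\|\xi\|+Y<\chi^{5/4}$. The inequality $\dot H\le-cH+C$ gives $H<\gamma^{-3}$. Finally, $\dot a\ge\gamma(1-a)-C\gamma^3$ gives
$$a\ge1-\chi e^{-T}-C\gamma^2>1-\chi .$$
This proves (a). ∎

## Appendix E: Proof of Lemma 4

Put $\mathcal B=\mathcal A\cap\{r\ge7M/8\}$.

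**Step 1: The chain stays away from $\mathcal N$ after reaching $\mathcal B$.** By Lemma 3, a fluid path from $\mathcal B$ avoids $\mathcal N$ on $[0,T/\gamma]$ and ends in the interior of $\mathcal B$. Apply Lemma 1(a) on successive intervals and take a union bound. There is $c_0>0$, depending on $\delta$, such that for large $h$ the chain started in $\mathcal B$ avoids $\mathcal N$ for a time $e^{c_0h}$ with probability at least $1/2$.

**Step 2: Paths that do not reach $\mathcal B$.** For a small constant $c_V>0$, chosen in Step 3 independently of $\delta$, define
$$V=r-c_V\bigl(|a-1|+\|\xi\|\bigr)-\gamma^3H .$$
Along a fluid path from $\mathcal A$, at times when $Y=0$, we have $\mathcal E\le C\gamma^6H$. By (8)–(10), for small $\delta$,
$$\dot V\ge c\gamma\|\zeta\|+c\gamma^3H-C\gamma^3\|\zeta\|-C\gamma^6H\ \ge\ c'\gamma^3\bigl(\|\zeta\|+H\bigr). \tag{19}$$

Sample the path at multiples of $T/\gamma$. All samples lie in $\mathcal A$. If one has $r\ge1/4$, the next lies in the interior of $\mathcal B$. As long as no sample has $r\ge1/4$, Lemma 3(d) gives $u>1/4$. Then $Y$ reaches zero by time $1$ and stays there, so (19) applies.

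The function $V$ is bounded on $\mathcal A$, and $|V|\le C(\|\zeta\|+H)$. We obtain two conclusions.

(i) For every open neighborhood $\mathcal U$ of $x^*$, all fluid paths from $\mathcal A$ visit $\mathcal U\cup\operatorname{int}\mathcal B$ within a common finite time.

(ii) All fluid paths from a given state of $\mathcal A$ with $Y=0$ and $V>0$ visit $\operatorname{int}\mathcal B$ within a common finite time. Otherwise $V$ would grow exponentially.

**Step 3: A small push makes $V$ positive.** Let phases 1 and 2 be the first two Erlang stages in Appendix C. Obtain $x^\iota$ from $x^*$ by moving mass $\iota$ from the two-job state $\{1,1\}$ to $\{1,2\}$. At $x^\iota$ we have $Y=0$ and $\zeta=(\iota/\rho)(\mathbf e_2-\mathbf e_1)$.

Put $\ell=(wI-U)^{-1}\nu$. Since $b\ell=-K(w)=0$, we have $F\ell=w\ell-\nu$. So $\zeta\mapsto\zeta\ell$ is an eigenfunctional on $\nu^\perp$ for the simple eigenvalue $w$, provided it is nonzero. In that case it is proportional to $Z$.

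The entry of $\ell$ for a single job in phase $i$ is $(1-g_i(w))/w$, where $g_i$ is the transform of the remaining size from phase $i$. We have $g_2(w)=(1+wd/m)\,g_1(w)$. Also $g_1(w)\ne0$, since $g_1$ is a product of Erlang and geometric-Erlang transforms. Hence $(\mathbf e_2-\mathbf e_1)\ell\ne0$.

This argument also applies in the limit $\delta=0$. Thus, at $x^\iota$,
$$r\ge c\iota/\rho,\qquad |a-1|+\|\xi\|+H\le C\iota/\rho ,$$
with constants independent of $\delta$. Choosing $c_V$ small gives $V(x^\iota)>0$. For small $\iota$, also $x^\iota\in\mathcal A$.

**Step 4: Entering $\mathcal B$ is much easier than leaving it.** Fix $\delta$. In a fixed neighborhood of $x^*$, the next jump of the chain is of type $\{1,1\}\to\{1,2\}$ with probability at least some $c_1>0$. Choose $\iota$ so small that the segment from $x^*$ to $x^\iota$ lies in this neighborhood, $x^\iota\in\mathcal A$, and $c_1^\iota>e^{-c_0/2}$.

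By (ii) and Lemma 1(a), $x^\iota$ has a neighborhood from which the chain reaches $\mathcal B$ in bounded time with probability at least $1/2$. Choose $\mathcal U$ so small that, for large $h$, a run of $\lfloor\iota h\rfloor$ jumps of the above type takes $\mathcal U$ into that neighborhood. Such a run has probability at least $e^{-c_0h/2}$. Given the run, it lasts at most one time unit with probability at least $1/2$, because the total jump rate is at least $2h$.

Combine this with (i) and Lemma 1(a). From any state in $\mathcal N$, the chain reaches $\mathcal B$ within a fixed time $t_1$ with probability at least $\tfrac18e^{-c_0h/2}$.

Start such an attempt whenever the chain is in $\mathcal N$ and no attempt is running. Each attempt spends time at most $t_1$ in $\mathcal N$. With conditional probability at least $\tfrac1{16}e^{-c_0h/2}$, it is followed by an absence of length $e^{c_0h}$. The stationary probability of $\mathcal N$ is therefore at most $16t_1e^{-c_0h/2}$. ∎

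## Appendix F: Proof of Proposition 2

**Exponential sizes.** Here $D=2-y-2v$, so $\dot y=D-\lambda\le-\delta q$ whenever $y>0$. A stationary fluid path therefore has $y=0$. It follows that $\dot v=\delta(q-v)$ when $v<1$. The path spends no time at $v=1$, where $\dot v\le\lambda-\mu(3)<0$. Hence $v=q$. By Lemma 1(b), the stationary state converges in probability to $x^*$.

**Perturbed sizes.** Take the family of Proposition 1. Let $C_0\ge2$ bound the completion rate of a three-job component in every phase configuration, for all $\delta<1$. Set $M=4C_0R$ and choose the parameters as in Section VI-B.

We claim that $\liminf_hv^h(G_p)\ge Rq$ for all small $\delta$ in the sequence. Suppose this fails along a subsequence. For each such $\delta$, Lemma 1(b) gives a stationary fluid process with $\mathbb Ev\le Rq$. By Lemma 4 and the portmanteau theorem,
$$\mathbb P\{x(0)\in\operatorname{int}\mathcal N\}=0 . \tag{20}$$
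We contradict (20) by letting $\delta\to0$. Below, $o(1)$ means convergence to zero in probability.

**Step 1: Tightness.** In the finite system, balance of work gives
$$\lambda\bigl(1-\mathbb P\{v=1\}\bigr)=2-\mathbb Ey+\delta\,\mathbb Ev .$$
Hence $\mathbb Ey\le4\,\mathbb Ev$, which passes to the fluid limit. Stationarity of $v$ in (2) gives
$$\mathbb E\int_0^tA\le C_0t\,\mathbb Ev\le Mt\rho/4 . \tag{21}$$
The unrestricted inequality of Lemma 2 then gives $\mathbb EH\le C$. Thus $\mathbb E\|x-x^*\|\le C\gamma^6$, and $(\zeta,Y,H)(0)$ is tight.

**Step 2: The errors in (10) are negligible.** Fix $T'\ge1$. If $\|x-x^*\|$ exceeds $\gamma^2$ somewhere on $[0,T'/\gamma]$, Lipschitz continuity makes its integral over that interval at least $c\gamma^4$. The expected integral is at most $CT'\gamma^5$.

So, with probability tending to one, $\|x-x^*\|\le\gamma^2$ on the whole interval. On this event, (10) holds with $\mathcal E\le C\gamma^2A/\rho$. By (21), $\int_0^{T'/\gamma}\mathcal E=o(1)$.

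**Step 3: The limits of $a$, $Y$ and $\xi$.** By (10),
$$a(T'/\gamma)-1=e^{-T'}\bigl(a(0)-1\bigr)+\kappa\int_0^{T'/\gamma}e^{\gamma t-T'}Y(t)\,dt+o(1).$$
The variables $a(T'/\gamma)$ and $a(0)$ have the same tight law. Since $T'$ is arbitrary and $Y\ge0$, every weak limit of $a(0)$ is at least $1$.

Taking $T'=1$ shows that $\int_0^{1/\gamma}Y$ is tight. Averaging over time shifts and using stationarity, we obtain
$$\mathbb E\min\{1,Y(0)\}\to0,\qquad \mathbb E\min\Bigl\{1,\int_0^tY\Bigr\}\to0$$
for each fixed $t$. Then (10) gives $\|\xi(t)\|\le e^{-ct}\|\xi(0)\|+o(1)$. Stationarity and tightness, with $t$ arbitrary, imply $\xi(0)=o(1)$.

**Step 4: The contradiction.** Pass to a subsequence along which $(Z(0),a(0))$ converges in law to $(Z_\infty,a_\infty)$. Let $\omega_\infty>0$ be the limit of $\omega$. By (7), (10) and Step 3, for fixed $0\le t<t'$,
$$0\le\frac1\rho\int_t^{t'}A=\int_t^{t'}\Bigl(a(0)+\operatorname{Re}\bigl(Z(0)e^{\mathrm i\omega_\infty t''}\bigr)\Bigr)dt''+o(1).$$
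Applying this to all rational $t,t'$ gives $|Z_\infty|\le a_\infty$ almost surely. Applying it over one period, with (21) and Fatou's lemma, gives $\mathbb Ea_\infty\le M/4$.

Hence, with probability at least $1/2$,
$$1\le a_\infty\le M/2,\qquad |Z_\infty|\le a_\infty .$$
Also $\|\xi(0)\|+Y(0)=o(1)$, and $H(0)$ is tight. For small $\delta$, all inequalities defining $\mathcal N$ therefore hold strictly with probability at least $1/3$. This contradicts (20).

The claim follows. Taking $\delta$ small also ensures $\delta,q<\eta$. ∎

## Appendix G: Proof of Proposition 3

Take $\delta$, $q$ and $G$ from Proposition 2, with $2R$ in place of $R$.

**The indices.** Put $\upsilon_n=1-es_n$, so that $\upsilon_0>\upsilon_1>\upsilon_2$. In cluster 1,
$$\Lambda_\upsilon(n+1)-\Lambda_\upsilon(n)=(\upsilon_n-\upsilon)\bigl(\mu(n+1)-\mu(n)\bigr).$$

If $\upsilon<\upsilon_n$, the left side of (1) is the global maximum of $\Lambda_\upsilon$. It strictly exceeds the right side, because every $N_k$ equals $0$ with positive probability.

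If $\upsilon>\upsilon_n$, the left side is $\Lambda_\upsilon(n+1)$. For $n=0$, this is smaller than $\mathbb E\Lambda_\upsilon(N_1)$. For $n\ge1$,
$$\mathbb E\Lambda_\upsilon(N_n)=\Lambda_\upsilon(n)+O\bigl((1+|\upsilon|)/h\bigr),$$
so (1) forces $\upsilon-\upsilon_n=O(1/h)$.

The index of state $n$ thus tends to $\upsilon_n$. The argument for $n=0$ also shows that an idle component of cluster 2 has index $1-e(1+\eta)/\delta<\upsilon_2$. For large $h$, MPMP therefore applies JSQ in cluster 1 and uses cluster 2 only when cluster 1 is full.

**Part 1.** In cluster 1, $\varepsilon(n)\ge q+(\mu(n)-2)/\delta$ for all $n$. The power of cluster 2 is $(1+\eta)/\delta$ times its service rate. When cluster 2 is full, that rate is at least $\lambda h/\eta$.

Let $f$ be the long-run fraction of time for which the farm is full. These inequalities give
$$\mathfrak E\ge q+\frac{\mathfrak L-2+\lambda f}{\delta}.$$
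Poisson arrivals see time averages, so $\mathfrak L=\lambda(1-f)$. Hence $\mathfrak E\ge2q$ and $\mathfrak L\le\lambda$.

**Part 2.** By Appendix F, the state of cluster 1 converges to $x^*$. It is full with vanishing probability, so the load of cluster 2 vanishes. Hence $\mathfrak L\to\lambda$ and $\mathfrak E\to2q$.

**Part 3.** We have $\mathfrak L\le\lambda$ and $\mathfrak E\ge v^h(G)$, while $\liminf_hv^h(G)\ge2Rq$.

**Part 4.** Under $\psi$, the occupancy of cluster 2 is dominated by that of an infinite-server queue fed by all arrivals. In stationarity, the latter is Poisson with mean $\lambda h<3h$. So cluster 2 is full with vanishing probability, and the scaled promotion and blocking rates vanish.

The proof of Lemma 1(b) applies to cluster 1 under $\psi$. Every stationary limit has $v=0$, so all its jobs run at unit speed. Its admission rate $B$ is at most $\lambda$, with equality when $y>0$. Extending the stationary process to negative times, we have
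$$D(t)=\int_0^\infty B(t-t')\,G(dt')\le\lambda ,$$
and likewise for exponential sizes. Thus $y$ is nonincreasing, and by stationarity it is constant.

If $y>0$, then $B\equiv\lambda$, and cluster 1 holds $\lambda>2$ jobs per component. This is impossible when $v=0$. Hence $y=0$.

In the limit, cluster 1 has throughput $2$ and power $q$. Cluster 2 has throughput $\delta q$ and power $(1+\eta)q$. The efficiency tends to $\lambda/((2+\eta)q)=e_\infty/(1+\eta/2)$. ∎
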